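\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hol}{\mathcal H}
\newcommand{\Pj}{\mathcal P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Lg}{\mathcal L}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Exp}{\operatorname{Exp}}
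\newcommand{\Log}{\operatorname{Log}}
\newcommand{\ot}{\otimes}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\xrightarrow{d}}

\title{Riemannian Newton Inference without a Frame:\\ A Staircase of Holonomy Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass inference for averaged Riemannian Newton iterates stores running
means of Hessians, solvers and squared directions in a fixed local frame.
We determine what these means estimate when they are instead carried from
iterate to iterate by parallel transport. The answer covers every manifold
and every step size $k^{-\alpha}$ with $0<\alpha<1$, for directions whose
law depends smoothly on the current iterate. Each problem has an increasing
chain of compact rotation groups $\G_\ell$. For $1/(\ell+1)<\alpha<1/\ell$,
a carried mean converges almost surely to the average of its target over
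$\G_\ell$. At $\alpha=1/\ell$, it converges in law to an exponential
functional of a diffusion on $\G_\ell/\G_{\ell-1}$. The group $\G_\ell$ lies
between those generated by $\ell-3$ and by $2\ell-4$ derivatives of the
curvature. Both bounds are attained, every exponent $1/\ell$ with $\ell\ge2$
occurs as a transition, and for analytic metrics the chain ends at the
restricted holonomy group.
\end{abstract}

\section{Introduction}
A Wald region for a Polyak-Ruppert average is built from a few running means
\citep{PJ92}. On a manifold, their summands belong to different tangent
spaces. \citet{CHJQ26} resolve this for randomized Newton methods by choosing
a smooth frame around a public anchor and averaging coordinates. They point
out that the resulting identification differs from parallel transport. The
usual device of Riemannian optimization needs neither anchor nor frame: a
stored operator is transported along each step \citep{HGA15,DMT26}. We ask
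what the covariance tracker estimates if it is implemented in this way.

The difficulty is that transport remembers the path. The iterates converge,
but their path has infinite length and keeps enclosing small areas. Curvature
turns each enclosed area into a rotation, so an old summand arrives at the
current iterate conjugated by a long product of dependent, noncommuting
rotations. An error bound can show that this product is harmless when the
steps decay quickly. Finding the limit in general requires identifying the
rotations that survive.

We show that they form a group, and that the step exponent selects it. Let
$Y$ be the operator being estimated and $X_n$ its carried mean. There are
compact connected groups $\{I\}=\G_1\subset\G_2\subset\cdots$ of rotations of
the target tangent space such that
\begin{equation}\label{eq:intro}
 X_n\longrightarrow\int_{\G_\ell}oYo^*\,do
 \quad\text{almost surely},\qquad \frac1{\ell+1}<\alpha<\frac1\ell .
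\end{equation}
Here $do$ is Haar probability measure and a star denotes the adjoint. If
$\Hol_j$ is the compact group generated by the curvature and its first $j$
covariant derivatives at the target, then
\begin{equation}\label{eq:bounds}
 \Hol_{\ell-3}\subset\G_\ell\subset\Hol_{2\ell-4}.
\end{equation}

We also obtain the limit law at every exponent $\alpha=1/\ell$, where it can
be random. This gives a necessary and sufficient condition for consistency
on all of $(0,1)$. Any finite subset of $\{1/2,1/3,\ldots\}$ can be the set
of transitions. On an analytic manifold with small $\alpha$, a self-adjoint
mean retains just one number from each irreducible curved factor. Thus a
path that converges to a point averages over the whole restricted holonomy
group. In a streaming principal component example the point estimator keeps
its usual normal limit, while a nominal $95\%$ interval has limiting coverage
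$23\%$. Storing the means at the running average of the iterates restores
consistency.

\subsection{Related work}
The averaged central limit theorem on manifolds is due to \citet{TFBJ18}.
Recent inference procedures include the online covariance estimator of
\citet{GJN26}, the self-normalized method of \citet{CHL26}, and the frame
based tracker of \citet{CHJQ26}. Bounds on holonomy also enter
\citet{Seq26}.

The closest result is that of \citet{DMT26}. They transport a running inverse
Fisher operator along natural gradient iterates, identify holonomy as a
source of error, and prove consistency for $\alpha\in(2/3,1)$. Their estimate
feeds back into the update. Our Proposition~\ref{prop:base} allows such
feedback and shows that isometric transport is harmless for all $\alpha>1/2$.
Our main theorems exclude feedback, and give the exact limit at every
exponent, whether or not the estimate is consistent.

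Random holonomy has been studied along Brownian loops \citep{Z25} and for
noisy geometric phases \citep{LA09}. Convergence of a random product modulo a
compact subgroup goes back to \citet{C66} for independent factors, and
convolution semigroups on homogeneous spaces to \citet{H56}. Random limits of
time averages at a transition rate of order $1/k$ are known for finite Markov
chains \citep{DS07}. Our proofs combine perturbed test functions \citep{K84}
with the separation of time scales by a Smith normal form \citep{LWV88}.

Section~\ref{sec:method} defines the tracker. Section~\ref{sec:theory} states
its limits and relates them to curvature, and Section~\ref{sec:examples}
treats solvers and coverage. All proofs are in Appendix~\ref{app:proofs}.

\section{Covariance tracking without a frame}\label{sec:method}
Let $\M$ be a smooth connected Riemannian manifold of dimension $d\ge2$, let
$R$ be a smooth retraction, and put $E=T_{x_\star}\M$ for a target $x_\star$.
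Consider
\[
 x_{k+1}=R_{x_k}\{-\eta_{k+1}D(x_k,z_{k+1})\},\qquad
 \eta_k=\eta_0k^{-\alpha},\quad 0<\alpha<1 .
\]
The variables $z_k$ are identically distributed and contain the observation
and the solver seed. Each $z_{k+1}$ is independent of the history $\F_k$. A
randomized Newton direction has the form $D=P\widehat G$, with a solver
$P(x,z)$ and a score $\widehat G(x,z)$. Riemannian stochastic gradient
descent (RSGD) has $P=I$.

An \emph{isometric transport} is a measurable family of linear isometries
$\tau_{x\to y}:T_x\M\to T_y\M$ that is smooth near $(x_\star,x_\star)$ and
satisfies $\tau_{x\to x}=I$. The main example is Levi-Civita parallel
transport along the shortest geodesic. Given $\F_{k+1}$-measurable operators
$Y_{k+1}$ on $T_{x_k}\M$, their \emph{carried mean} is defined by $X_0=0$ and
\begin{equation}\label{eq:carry}
 X_{k+1}=\tau_{x_k\to x_{k+1}}\,\frac{kX_k+Y_{k+1}}{k+1}\,
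 \tau_{x_k\to x_{k+1}}^* .
\end{equation}

\begin{algorithm}[ht]
\caption{Newton averaging with carried means}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\ldots,n-1$}
\State Obtain the solver $P$, the score derivative and the direction $D$ at
$x_k$.
\State Compute $x_{k+1}$ and update the average $\bar x_{k+1}$.
\State Update $\widehat H$, $\widehat P$ and $\widehat Q$ by \eqref{eq:carry},
with the score derivative, $P$ and $D\ot D$ as summands.
\EndFor
\Ensure $\bar x_n$ and
$\widehat V_n=(\widehat P\widehat H)^{-1}\widehat Q\,(\widehat P\widehat H)^{*-1}$,
transported once to $\bar x_n$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the fresh solver tracker of \citet{CHJQ26} with the
frame removed and the asymptotically negligible centering of $\widehat Q$
omitted. Below, operators at points near $x_\star$ are compared in any
continuous local trivialization.

\section{Limits of carried means}\label{sec:theory}
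\subsection{Conditions and the limit at every exponent}
We work on the event $\Ev=\{x_k\to x_\star\}$ and suppose that it has
positive probability. No invariant basin is required.

\begin{assumption}\label{ass:direction}
On a compact normal ball $U$ centered at $x_\star$, the field $D(\cdot,z)$ is
smooth, and $\sup_U|\nabla^jD(\cdot,z)|$ has finite moments of all orders for
each $j\ge0$. The mean field $\E D(\cdot,z)$ vanishes at $x_\star$. Its
derivative $A$ there is positive stable, that is, its eigenvalues have
positive real parts. The operator
$Q=\E\{D(x_\star,z)\ot D(x_\star,z)\}$ is positive definite.
\end{assumption}

\begin{assumption}\label{ass:summand}
There is a deterministic operator $Y$ on $E$ such that, almost surely on
$\Ev$, $\E(Y_{k+1}\mid\F_k)\to Y$ and
$\limsup_k\E(|Y_{k+1}|^2\mid\F_k)<\infty$.
\end{assumption}

Assumption~\ref{ass:direction} allows fresh sketches and preconditioners that
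depend on the current point. It does not allow the solver to use the carried
means. By an \emph{invariant diffusion} on a homogeneous space we mean a
Markov process with continuous paths whose transition kernels commute with
the group action. It may be degenerate.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:direction} and~\ref{ass:summand} hold, and let
$\tau$ be an isometric transport. There are compact connected groups
\[
 \{I\}=\G_1\subset\G_2\subset\cdots\subset\SO(E),
\]
which do not depend on $\alpha$, $\eta_0$ or the summands, with the following
properties. Write $\Pj_\ell Y=\int_{\G_\ell}oYo^*\,do$.
\begin{enumerate}[label=(\roman*)]
\item If $1/(\ell+1)<\alpha<1/\ell$, then $X_n\to\Pj_\ell Y$ almost surely on
$\Ev$.
\item If $\alpha=1/\ell$, there is an invariant diffusion $(B_t)$ on
$\G_\ell/\G_{\ell-1}$, started at the identity coset, such that conditionally
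on $\Ev$,
\begin{equation}\label{eq:critical}
 X_n\dto\int_0^\infty e^{-t}B_t(\Pj_{\ell-1}Y)B_t^*\,dt .
\end{equation}
Finitely many carried means converge jointly, with the same $B$.
\item For every $\alpha\in(0,1)$, $X_n\to Y$ in probability conditionally on
$\Ev$ if and only if $Y$ commutes with $\G_{\lfloor1/\alpha\rfloor}$. The
convergence is then almost sure.
\end{enumerate}
\end{theorem}

The proof removes the fluctuations of $x_k$ to all orders. This leaves a
power series $\Lambda(\eta)$ that describes the mean effect of one transport.
Its Smith normal form separates modes that move at the rates $\eta^j$, and a
mode eventually stops exactly when $\sum_k\eta_k^j<\infty$. Each $\Pj_\ell$
can therefore be computed by linear algebra from finitely many Taylor
coefficients at $x_\star$. The same proof covers tensors of any type.

\subsection{Curvature and holonomy}
In this subsection and the next, $\tau$ is Levi-Civita parallel transport.
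Let $F(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$ be the curvature. For
$j\ge0$, let $\Hol_j$ be the smallest closed subgroup of $\SO(E)$ whose Lie
algebra contains
\[
 (\nabla^iF)_{x_\star}(c_1,\ldots,c_i;a,b),\qquad
 0\le i\le j,\quad a,b,c_1,\ldots,c_i\in E .
\]
It is connected. Put $\Hol_{-1}=\{I\}$. With an orthonormal basis $(e_a)$,
define $\Sigma$, $W$ and $\Omega$ by
\begin{equation}\label{eq:omega}
 A\Sigma+\Sigma A^*=Q,\qquad W=\tfrac12(A\Sigma-\Sigma A^*),\qquad
 \Omega=\tfrac12\sum_aF(e_a,We_a).
\end{equation}
Up to sign, $W$ is the irreversible circulation of \citet{TT74}. It solves
$AW+WA^*=(AQ-QA^*)/2$, so it vanishes exactly when $AQ=QA^*$.

\begin{theorem}\label{thm:curvature}
Under Assumption~\ref{ass:direction}, the inclusions \eqref{eq:bounds} hold
for every $\ell\ge2$. The group $\G_2$ is the closure of
$\{e^{t\Omega}:t\in\R\}$. At $\alpha=1/2$, the limit \eqref{eq:critical} is
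the solution $X$ of $X-\eta_0^2(\Omega X-X\Omega)=Y$.
\end{theorem}

The bounds in \eqref{eq:bounds} depend on the geometry alone, and they
coincide for large $\ell$. To describe the final group, write the local de
Rham decomposition as $E=E_0\oplus\cdots\oplus E_s$, where $E_0$ is flat and
the other factors are irreducible. Let $Y_{ii}$ be the diagonal blocks of $Y$.

\begin{corollary}\label{cor:holonomy}
If the metric is real analytic, there is an integer $L$, depending only on
$(\M,x_\star)$, such that $\G_\ell$ is the restricted holonomy group for all
$\ell\ge L$. For $\alpha<1/L$ and self-adjoint $Y$, almost surely on $\Ev$,
\[
 X_n\longrightarrow Y_{00}\oplus\bigoplus_{i=1}^s
 \frac{\tr Y_{ii}}{\dim E_i}\,I_{E_i}.
\]
On a locally symmetric space one may take $L=3$.
\end{corollary}

\subsection{Every transition occurs}
On a surface each $\G_\ell$ is trivial or equal to $\SO(2)$. Let $\ell_\star$
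be the first index at which it is nontrivial. We call a local isometry a
\emph{symmetry} if it fixes $x_\star$ and preserves the retraction and the
law of the field $D(\cdot,z)$.

\begin{proposition}\label{prop:sharp}
Let $d=2$, and suppose that the first nonzero Taylor term $K_j$ of the Gauss
curvature at $x_\star$ has degree $j$. Then $j/2+2\le\ell_\star\le j+3$.
\begin{enumerate}[label=(\alph*)]
\item If $K_j$ does not change sign and $AQ\ne QA^*$, then
$\ell_\star=j/2+2$. At $\alpha=1/\ell_\star$, the process $B$ rotates at a
constant nonzero speed.
\item If some reflection is a symmetry, then $\ell_\star=j+3$. At
$\alpha=1/\ell_\star$, the process $B$ is a nondegenerate Brownian motion on
the circle without drift.
\end{enumerate}
Every nonempty finite set of integers greater than one equals
$\{\ell:\G_\ell\ne\G_{\ell-1}\}$ for some RSGD problem on a product of
surfaces.
\end{proposition}

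\subsection{Consistent base paths}
The means need not be stored at the iterates. To store one at adapted points
$y_k$, replace $x_k$ by $y_k$ in \eqref{eq:carry} and use the summands
$\tau_{x_k\to y_k}Y_{k+1}\tau_{x_k\to y_k}^*$. The next statement allows any
adapted sequence $(x_k)$.

\begin{proposition}\label{prop:base}
Suppose Assumption~\ref{ass:summand} holds. Put $s_k=\Log_{x_\star}y_k$ when
$y_k\in U$, and $s_k=0$ otherwise. If, almost surely on $\Ev$,
$y_k\to x_\star$ and
\begin{equation}\label{eq:base}
 \sum_k\Bigl\{\E(|s_{k+1}-s_k|^2\mid\F_k)
 +|s_k|\,|\E(s_{k+1}-s_k\mid\F_k)|\Bigr\}<\infty,
\end{equation}
then the mean stored at $y_k$ converges to $Y$ almost surely on $\Ev$.
\end{proposition}

For $y_k=x_k$, the usual local bounds give $s_k$, its increment and the
conditional mean of its increment $L^2$ norms of order $\eta_k^{1/2}$,
$\eta_k$ and $\eta_k^{3/2}$. The terms of \eqref{eq:base} then have mean
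$O(\eta_k^2)$, so $\alpha>1/2$ suffices even with a learned solver. For a
running average $y_k$, increments bounded by $C/k$ and any polynomial rate of
convergence suffice, whatever the value of $\alpha$.

\section{Solvers and Wald coverage}\label{sec:examples}
This section uses Levi-Civita transport. All values are calculated from the
limit theorems.

\subsection{The role of the solver}
Let $H\succ0$ be the Hessian and $S$ the score covariance. For a solver with
mean $\bar P$, independent of the score, $A=\bar PH$ and $Q=\E(PSP^*)$. For
RSGD, $W=0$ exactly when $HS=SH$. If $\bar P=H^{-1}$, then $A=I$ and $\G_2$ is
trivial, however large the solver variance. A solver can therefore postpone
a transition.

By the lower bound in \eqref{eq:bounds}, no solver satisfying
Assumption~\ref{ass:direction} can remove it. On a sphere, or any other
irreducible symmetric space, Corollary~\ref{cor:holonomy} gives
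\[
 \widehat V_n\longrightarrow\frac{d^3\tr Q}{(\tr\bar P\,\tr H)^2}\,I,
 \qquad\alpha<1/3,
\]
for self-adjoint $\bar P\succ0$. The reported Wald ellipsoid becomes a ball.

\subsection{Streaming principal components}
For $\alpha\le1/2$, the point estimator can have a bias that already
invalidates a Wald region. Central symmetry removes this bias and isolates
the effect of transport.

\begin{proposition}\label{prop:clt}
Suppose Assumption~\ref{ass:direction} holds and the geodesic inversion at
$x_\star$ is a symmetry. Let $h:E\to E$ be smooth and odd, with derivative $I$
at zero. For every $\alpha\in(0,1)$, conditionally on $\Ev$,
\[
 n^{-1/2}\sum_{k\le n,\ x_k\in U}h(\Log_{x_\star}x_k)
 \dto N(0,A^{-1}QA^{*-1}).
\]
\end{proposition}

Run RSGD with $R=\Exp$ on $\mathbb S^2$ for the loss $-\ip{x}{z}^2/2$, where
$z\sim N(0,\diag(10,9,1))$ and $x_\star=e_1$. Then $A=H=\diag(1,9)$ and
$Q=S=\diag(90,10)$. Each iterate after the initial point has full support, so
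$\Ev$ has positive probability by Lemma~\ref{lem:moments}. Let $\bar x_n$ be
the normalized Euclidean mean of the iterates. Proposition~\ref{prop:clt},
with $h(u)=u\sin|u|/|u|$, gives $\sqrt n\ip{\bar x_n}{e_2}\dto N(0,90)$ for
every $\alpha$.

Proposition~\ref{prop:sharp}(b) gives $\ell_\star=3$, so the Wald interval for
this coordinate is asymptotically valid when $\alpha>1/3$. For $\alpha<1/3$,
however, $\widehat H\to5I$, $\widehat Q\to50I$ and $\widehat V_n\to2I$. The
nominal $95\%$ interval then has limiting coverage
\[
 \Pr\{|N(0,1)|\le1.96/\sqrt{45}\}\approx0.23 .
\]

\section{Concluding remarks}
A carried mean retains the part of its target that is fixed by
$\G_{\lfloor1/\alpha\rfloor}$. As the steps decay more slowly, higher
derivatives of the curvature enter this group. A fixed frame or a slowly
moving base point avoids the loss.

The classification assumes smooth directions with all moments. It does not
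cover a solver built from the carried Hessian when $\alpha\le1/2$. In that
case the rotation changes its own dynamics, and we do not know the limit.

\appendix
\section{Proofs}\label{app:proofs}
A \emph{representation} $(V,\rho)$ is a finite-dimensional real orthogonal
representation of $\SO(E)$. Carried means use $\rho(o)Y=oYo^*$ with the
Frobenius inner product. We use three standard facts about compact Lie groups
\citep{BtD85}. Matrix coefficients are dense in the continuous functions.
Every closed subgroup is the stabilizer of a vector in some representation.
Decreasing chains of closed subgroups terminate.

\subsection{Coordinates and localization}
Shrink $U$ so that it is convex and $\tau$ is smooth on $U\times U$. Write
$x(u)=\Exp_{x_\star}u$. Differentiating $\tau$ at the diagonal defines a
metric connection, which is the Levi-Civita connection in the main example.
Let $\mathfrak e_u:E\to T_{x(u)}\M$ be its parallel transport along the ray
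from $x_\star$, and put
\[
 g(u,w)=\mathfrak e_{u+w}^*\tau_{x(u)\to x(u+w)}\mathfrak e_u\in\SO(E).
\]
The connection form $\omega$ in this frame satisfies $\omega_u(u)=0$, and
hence $\omega_0=0$. Thus
\begin{equation}\label{eq:g}
 g(u,w)=I-\omega_u(w)+O(|w|^2),\qquad |\omega_u(w)|\le C|u||w| .
\end{equation}

Fix a small $r$, with the ball of radius $2r$ inside $U$, and let
$\bar D(z)=\sup_U|D(\cdot,z)|$. For $|u|\le r$ define
\[
 w(u,\eta,z)=\Log_{x_\star}R_{x(u)}
 \bigl\{-\eta\,\chi(\eta\bar D(z))\,D(x(u),z)\bigr\}-u .
\]
Here $\chi:\R\to[0,1]$ is smooth, equals one near zero, and has support so
small that $|w|\le r$. For $|\eta|\le\eta_0$, every derivative of $w$ in
$(u,\eta)$ has an envelope with all moments. We may therefore differentiate
under expectations, and the Taylor coefficients at $\eta=0$ do not involve
$\chi$. In particular,
\begin{equation}\label{eq:w}
\begin{gathered}
 \E w=-\eta Au+O(\eta|u|^2+\eta^2),\qquad \E|w|^p=O(\eta^p),\\
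 \E(w\ot w)=\eta^2Q+O(\eta^2|u|+\eta^3).
\end{gathered}
\end{equation}

The \emph{localized chain} starts at a time $k_0$. It starts from
$\Log_{x_\star}x_{k_0}$ if $x_{k_0}$ is within distance $r$ of $x_\star$, and
from zero otherwise. It then follows
\[
 u_{k+1}=\begin{cases}u_k+w(u_k,\eta_{k+1},z_{k+1}),&|u_k|\le r,\\
 0,&|u_k|>r,\end{cases}
 \qquad O_{k+1}=g(u_k,u_{k+1}-u_k)O_k ,
\]
with $O_k=I$ for $k\le k_0$. This chain is defined for every $\alpha$.

\begin{lemma}\label{lem:moments}
If $r$ is small, then $\E|u_k|^{2p}=O(\eta_k^p)$ for every integer $p\ge1$.
Hence $\Pr(|u_k|>r)$ decays faster than every power of $k$, and $u_k\to0$
almost surely. There is also an $r'>0$ such that, for large $k$,
$\Pr(\Ev\mid\F_k)\ge1/2$ whenever $x_k$ is within distance $r'$ of $x_\star$.
\end{lemma}

\begin{proof}
Let $N(u)=\ip{u}{Lu}$, where $A^*L+LA=I$. By \eqref{eq:w},
$2\ip{Lu}{\E w}\le-\eta|u|^2/2+C\eta^2$ on a small ball. A second order
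Taylor expansion and Young's inequality give
\[
 \E N(u+w)^p\le(1-2c_p\eta)N(u)^p+C_p\{\eta^2N(u)^{p-1}+\eta^{2p}\}
 \le(1-c_p\eta)N(u)^p+C_p'\eta^{p+1}.
\]
For small $\eta$, the last bound also holds for a jump to zero. Since
$\eta_k^p-\eta_{k+1}^p=o(\eta_k^{p+1})$, induction proves the moment bound.
Markov's inequality and Borel-Cantelli give its two consequences.

If $(p+1)\alpha>1$, then $N(u_k)^p+C_p'\sum_{i>k}\eta_i^{p+1}$ is a
nonnegative supermartingale. By the maximal inequality, a chain started late
and near zero stays in the ball of radius $r$ with probability at least $3/4$.
Also $\sum_k\Pr\{\chi(\eta_k\bar D(z_k))\ne1\}<\infty$. This proves the last
claim.
\end{proof}

Let $\Ev_{k_0}$ be the event that, from time $k_0$ on, the iterates stay
within distance $r$ of $x_\star$ and the cutoff equals one. On this event they
agree with the localized chain. Up to null sets, the events $\Ev_{k_0}$
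increase to $\Ev$. On $\Ev_{k_0}$, in the frame $\mathfrak e$,
\[
 X_n=O_n\Bigl\{\frac{k_0}{n}X_{k_0}
 +\frac1n\sum_{k_0\le k<n}O_k^*Y_{k+1}O_k\Bigr\}O_n^* .
\]
The rotation $O_k$ is $\F_k$-measurable. The martingale strong law and
Assumption~\ref{ass:summand} therefore give, almost surely on $\Ev_{k_0}$,
\begin{equation}\label{eq:reduce}
 X_n=T_nY+o(1),\qquad T_nv:=\frac1n\sum_{k<n}\rho(O_nO_k^*)v .
\end{equation}
We study $T_n$ for the localized chain in an arbitrary representation.

\subsection{A normal form for one step}
For a smooth $V$-valued function $f(u,\eta)$, put
\[
 \Delta f=\rho(g(u,w))^*f(u+w,\eta)-f(u,\eta),\qquad \Lg f=\E\Delta f ,
\]
where $w=w(u,\eta,z)$. Scalar functions use the trivial representation.

Give each coordinate of $u$ weight one and give $\eta$ weight two. Let $f_p$
be the part of weight $p$ of the Taylor series of $f$ at $(0,0)$, and let
$\ord f$ be the least $p$ with $f_p\ne0$. If $\ord f\ge p$, then
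$|f|\le C(|u|+\sqrt\eta)^p$. By Lemma~\ref{lem:moments}, every $L^q$ norm of
$f(u_k,\eta_{k+1})$ with $q<\infty$ is then $O(\eta_k^{p/2})$.

By \eqref{eq:g}, $g-I$ has order at least three, and $\Lg f$ vanishes at
$\eta=0$. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:L}
 \Lg=\eta(\Lg_0+\Lg_+),\qquad
 \Lg_0f=-\partial_uf[Au]+\frac\eta2\sum_{a,b}Q_{ab}\partial_a\partial_bf ,
\end{equation}
where $\Lg_0$ preserves weight and $\Lg_+$ raises order. Thus $\Lg$ acts on
formal series and commutes with multiplication by series in $\eta$. Any formal
identity below holds to any prescribed order for a sufficiently long
polynomial truncation. The \emph{Gaussian mean} of a polynomial $h$ is
$\E h(\sqrt\eta\,\zeta,\eta)$, where $\zeta\sim N(0,\Sigma)$. Note that
$\Sigma\succ0$.

\begin{lemma}\label{lem:poisson}
\begin{enumerate}[label=(\alph*)]
\item For each polynomial $h$ of weight $p$, there is exactly one $f$ of weight
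$p$ such that $f(0,\eta)=0$ and $\Lg_0f-h$ is free of $u$. Every polynomial of
the form $\Lg_0f$ has Gaussian mean zero.
\item For scalar $\varphi$, the lowest part of $\Lg\varphi$ has Gaussian mean
zero.
\item For every $f$, $\ord\E|\Delta f|^2\ge\ord\Lg f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply $\Lg_0$ and delete the terms free of $u$. On polynomials of weight
$p$ that vanish at $u=0$, this map is block triangular with respect to the
degree in $u$. In degree $j\ge1$, its diagonal block is
$f\mapsto-\partial_uf[Au]$. The eigenvalues of that block are negatives of sums
of $j$ eigenvalues of $A$, so it is invertible. The second claim holds because
$N(0,\eta\Sigma)$ is stationary for the Ornstein-Uhlenbeck operator $\Lg_0$.

(b) Subtract $\varphi(0,\eta)$, which $\Lg$ annihilates. If the remainder has
lowest part $\varphi_p$, then $\Lg_0\varphi_p\ne0$ by (a). The lowest part of
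$\Lg\varphi$ is therefore $\eta\Lg_0\varphi_p$.

(c) Orthogonality of $\rho$ gives
\begin{equation}\label{eq:energy}
 \Lg|f|^2=\E|\Delta f|^2+2\ip{f}{\Lg f}.
\end{equation}
The lowest part of $\E|\Delta f|^2$ is a nonzero polynomial that is
nonnegative for $\eta>0$. It has positive Gaussian mean. If its weight were
less than $\ord\Lg f$, it would be the lowest part of $\Lg|f|^2$, contrary
to (b).
\end{proof}

\begin{lemma}\label{lem:normal}
There are unique formal series $\Phi(u,\eta)$ and $\Lambda(\eta)=O(\eta^2)$,
with values in the operators on $V$, such that
\[
 \Phi(0,\eta)=I,\qquad\Lg\Phi=\Phi\Lambda .
\]
If $\ord\Lg v\ge q$ for a constant $v\in V$, then $\ord(\Phi v-v)\ge q-2$ and
$\ord\Lambda v\ge q$. Moreover, $(\Lambda v)_q$ is the Gaussian mean of
$(\Lg v)_q$.
\end{lemma}

\begin{proof}
With $\Phi_0=I$, the equation holds through weight two. In weight $p+2$, for
$p\ge1$, it prescribes $\eta\Lg_0\Phi_p-\Lambda_{p+2}$ in terms of parts
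already constructed. The prescribed value is divisible by $\eta$.
Lemma~\ref{lem:poisson}(a) determines $\Phi_p$ and then $\Lambda_{p+2}$. A
series in $\eta$ has only even weights, so $\Lambda=O(\eta^2)$.

Put $f=\Phi v-v$, so that $\Lg f+\Lg v=\Phi\Lambda v$. For
$p\le\min\{\ord f+2,\ord\Lambda v\}$, the part of weight $p$ reads
\[
 \eta\Lg_0f_{p-2}+(\Lg v)_p=(\Lambda v)_p .
\]
If $p<q$, Lemma~\ref{lem:poisson}(a) forces $f_{p-2}=0$ and then
$(\Lambda v)_p=0$. The minimum is thus at least $q$. Taking Gaussian means at
$p=q$ proves the last claim.
\end{proof}

The Smith normal form over the principal ideal domain $\R[[\eta]]$ gives
$V$-valued series $a_i,b_i$ and exponents $d_i\in\{2,3,\ldots,\infty\}$ with
\begin{equation}\label{eq:smith}
 \Lambda(\eta)a_i(\eta)=\eta^{d_i}b_i(\eta).
\end{equation}
Here $(a_i(0))$ and $(b_i(0))$ are bases of $V$, and $\eta^\infty=0$. Define
\[
 V_\ell=\operatorname{span}\{a_i(0):d_i>\ell\},\qquad
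 Z_\ell=\operatorname{span}\{b_i(0):d_i\le\ell\}.
\]
Their dimensions add to $\dim V$. Expanding a series $y(\eta)$ in the $a_i$
shows that
\begin{equation}\label{eq:Vl}
 V_\ell=\{y(0):\Lambda(\eta)y(\eta)=O(\eta^{\ell+1})\}.
\end{equation}
Truncating $\Phi y$ gives, for each $v\in V_\ell$, a polynomial $f$ with
\begin{equation}\label{eq:test}
 f(0,0)=v,\qquad\ord\Lg f\ge2\ell+2 .
\end{equation}

\subsection{Almost sure limits and construction of the groups}
Write $v_k=\rho(O_k)^*v$. For a polynomial $f$, consider the bounded process
$\psi_k=\rho(O_k)^*f(u_k,\eta_{k+1})$. Its conditional drift is
\begin{equation}\label{eq:drift}
 \delta_k:=\E(\psi_{k+1}-\psi_k\mid\F_k)
 =\rho(O_k)^*(\Lg f)(u_k,\eta_{k+1})\mathbf 1_{\{|u_k|\le r\}}+\varepsilon_k .
\end{equation}
The error $\varepsilon_k$ comes from the change in $\eta$ and from jumps to
zero. It is $O(\eta_k/k)$ in every $L^q$, $q<\infty$. Let
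$\nu_{k+1}=\psi_{k+1}-\psi_k-\delta_k$ be the martingale differences.

\begin{lemma}\label{lem:as}
If $v\in V_\ell$ and $\alpha>1/(\ell+1)$, then $v_k$ converges and $T_nv\to v$,
almost surely. If $v\in Z_\ell$ and $\alpha<1/\ell$, then $T_nv\to0$ almost
surely.
\end{lemma}

\begin{proof}
In the first case, use $f$ from \eqref{eq:test}. Then
$\sum_k\E|\delta_k|<\infty$, so the martingale part of $\psi_k$ is bounded in
$L^1$ and $\psi_k$ converges. Since $\psi_k-v_k\to0$, so does $v_k$. Finally,
$|T_nv-v|=|n^{-1}\sum_{k<n}v_k-v_n|\to0$.

In the second case, it suffices to take $v=b_i(0)$ with $d_i\le\ell$.
Truncating $\eta^{\ell-d_i}\Phi a_i$ gives $f$ with
$\ord(\Lg f-\eta^\ell v)\ge2\ell+1$. As $k\eta_k^\ell\to\infty$, we obtain
\[
 \delta_k=\eta_{k+1}^\ell(v_k+\varrho_k),\qquad
 \E|\varrho_k|=O(\eta_k^{1/2}).
\]
Boundedness of $\psi_k$ gives
\[
 \E|\nu_{k+1}|^2=\E|\psi_{k+1}|^2-\E|\psi_k+\delta_k|^2
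 \le\E|\psi_{k+1}|^2-\E|\psi_k|^2+C\eta_k^\ell .
\]
The numbers $c_k=\{(k+1)\eta_{k+1}^\ell\}^{-1}$ decrease to zero, and
$\sum_kc_k^2\eta_k^\ell\le C\sum_kk^{\alpha\ell-2}<\infty$. Summation by parts
shows both that $\sum_kc_k^2\E|\nu_{k+1}|^2<\infty$ and that
$\sum_kc_k(\psi_{k+1}-\psi_k)$ converges. Hence
\[
 \sum_kc_k\delta_k=\sum_k\frac{v_k+\varrho_k}{k+1}
\]
converges almost surely. The contribution of $\varrho_k$ converges absolutely.
Kronecker's lemma now gives $|T_nv|=|n^{-1}\sum_{k<n}v_k|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Run the localized chain with $1/(\ell+1)<\alpha<1/\ell$. By
Lemma~\ref{lem:as}, $V_\ell\cap Z_\ell=\{0\}$, so $V=V_\ell\oplus Z_\ell$ and
$T_n$ converges to the associated projection. Each $T_n$ is a contraction, and
a contractive projection is orthogonal. Therefore
\begin{equation}\label{eq:orth}
 Z_\ell=V_\ell^\perp .
\end{equation}
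This is a property of $\Lambda$, and we may use it later at any exponent. If
$v_k$ converges almost surely, then $T_nv\to v$. Thus $V_\ell$ is exactly the
set of $v$ for which $v_k$ converges almost surely.

Let $\G_\ell$ consist of the rotations that fix $V_\ell$ pointwise in every
representation. These are closed groups determined by the series $\Lambda$.
They increase with $\ell$, and $\G_1=\{I\}$ because $V_1=V$. By the chain
condition, $\G_\ell$ is the common stabilizer of finitely many such vectors.
Their direct sum $v$ has stabilizer $\G_\ell$, and $v_k$ converges. Its orbit
is homeomorphic to $\SO(E)/\G_\ell$, so the cosets $O_k^*\G_\ell$ converge
almost surely. Every vector fixed by $\G_\ell$ consequently lies in $V_\ell$:
\begin{equation}\label{eq:fix}
 V_\ell=\{v\in V:\rho(o)v=v\text{ for all }o\in\G_\ell\}.
\end{equation}

Let $\G_\ell^0$ be the identity component. The sequence $O_k^*\G_\ell^0$ has
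finitely many limit points and its increments tend to zero, so it converges. A
vector with stabilizer $\G_\ell^0$ therefore belongs to $V_\ell$, which proves
$\G_\ell=\G_\ell^0$.

By \eqref{eq:orth} and \eqref{eq:fix}, the limit of $T_n$ is the Haar average
$\Pj_\ell=\int_{\G_\ell}\rho(o)\,do$. Now apply \eqref{eq:reduce}.
\end{proof}

\subsection{Critical exponents}
Let $\alpha=1/\ell$. Truncate $\Phi$ and $\Lambda$ beyond weight $2\ell+2$, and
put
\[
 M_{j,k}=\{I+\Lambda(\eta_{j+1})\}\cdots\{I+\Lambda(\eta_k)\}.
\]

\begin{lemma}\label{lem:product}
As $j\to\infty$,
\begin{equation}\label{eq:product}
 \sup_{k\ge j}\E\bigl\|\E\{\rho(O_kO_j^*)\mid\F_j\}-M_{j,k}^*\bigr\|\to0 .
\end{equation}
There is an operator $\Theta$ on $V_{\ell-1}$ with kernel $V_\ell$ such that
$M_{j,k}^*v\to e^{t\Theta}v$ whenever $v\in V_{\ell-1}$, $j\to\infty$ and
$\log(k/j)\to t<\infty$.
\end{lemma}

\begin{proof}
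Let $N_k=\E\{\rho(O_kO_j^*)^*\Phi(u_k,\eta_{k+1})\mid\F_j\}$. The normal form
and the calculation in \eqref{eq:drift} give
\[
 N_{k+1}=N_k\{I+\Lambda(\eta_{k+1})\}+r_k,\qquad\E\|r_k\|\le C\eta_k/k .
\]
Hence $N_k=N_jM_{j,k}+\sum_{j\le i<k}r_iM_{i+1,k}$. The $N_k$ are bounded,
$N_j\to I$ in $L^1$, and $\sum_{i\ge j}\eta_i/i\to0$. Taking expectations shows
that, for large $j$,
\[
 \|M_{j,k}\|\le C+\tfrac12\max_{j<i\le k}\|M_{i,k}\| .
\]
Backward induction in $j$ bounds these products uniformly. The identity for
$N_k$ then proves \eqref{eq:product}, since $\Phi(u_k,\eta_{k+1})\to I$ in
$L^1$.

Let $(a_i')$ and $(b_i')$ be the bases dual to $(a_i)$ and $(b_i)$ over
$\R[[\eta]]$. Transposing \eqref{eq:smith} gives
$\Lambda^*b_i'=\eta^{d_i}a_i'$, up to the truncation error. By
\eqref{eq:orth}, for every $s$, the vectors $b_i'(0)$ with $d_i>s$ span $V_s$,
and the vectors $a_i'(0)$ with $d_i\le s$ span $V_s^\perp$.

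We define linear maps $\iota(\eta):V_{\ell-1}\to V$ and
$\Theta_0:V_{\ell-1}\to V_{\ell-1}$ on the basis $v=b_i'(0)$, $d_i\ge\ell$. If
$d_i>\ell$, put $\iota v=b_i'$ and $\Theta_0v=0$. If $d_i=\ell$, decompose
\[
 a_i'(0)=\Theta_0v+\sum_{d_h<\ell}c_ha_h'(0),\qquad\text{and put}\qquad
 \iota v=b_i'-\sum_{d_h<\ell}c_h\eta^{\ell-d_h}b_h' .
\]
The vectors $\Theta_0v$ in the second case are linearly independent, so
$\ker\Theta_0=V_\ell$. The map $\iota(0)$ is the inclusion, and after
truncation $\Lambda^*\iota=\eta^\ell\iota\Theta_0+O(\eta^{\ell+1})$. With
$\Theta=\eta_0^\ell\Theta_0$, it follows that
\[
 \{I+\Lambda(\eta_i)^*\}\iota(\eta_i)
 =\iota(\eta_{i+1})(I+\Theta/i)+O(\eta_i/i).
\]
Iterate from $i=j+1$ to $k$. The errors have vanishing sum and the products
are bounded. Finally, $\prod_{j<i\le k}(I+\Theta/i)\to e^{t\Theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
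\emph{Construction of $B$.} Let $\kappa$ be an independent Haar element of
$\G_{\ell-1}$. When $\log(k/j)\to t$, Lemma~\ref{lem:product} shows that
$\E\rho(O_kO_j^*\kappa)$ converges for every $\rho$. Thus $O_kO_j^*\kappa$
converges in law to a measure $\mu_t$ with
\[
 \int\rho\,d\mu_t=e^{t\Theta}\Pj_{\ell-1}.
\]
These operators map into $V_{\ell-1}$ and form a semigroup. The $\mu_t$ are
therefore $\G_{\ell-1}$-bi-invariant and form a convolution semigroup. For
$v\in V_\ell$, we have $\int\rho(o)v\,d\mu_t=v$. Strict convexity of the norm
shows that $\mu_t$ is supported in $\G_\ell$. Let $B$ be the Markov process
that moves in time $t$ from $o\G_{\ell-1}$ to $oo'\G_{\ell-1}$, with
$o'\sim\mu_t$.

\emph{Continuity.} Choose $v$ with stabilizer $\G_{\ell-1}$, and take $f$ from
\eqref{eq:test} with $\ell-1$ in place of $\ell$. By
Lemma~\ref{lem:poisson}(c), both $\delta_i$ and $\E(|\nu_{i+1}|^2\mid\F_i)$
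are $O(\eta_i^\ell)=O(1/i)$ in every $L^q$. Also
$\E|\nu_{i+1}|^p=O(\eta_i^p)$ for every $p$, so
\[
 \E|\nu_{i+1}|^4\le\eta_i\E|\nu_{i+1}|^2+C\Pr(|\nu_{i+1}|^2>\eta_i)
 =O(\eta_i/i).
\]
Rosenthal's inequality \citep[Theorem 2.12]{HH80} now gives
$\limsup\E|\psi_k-\psi_j|^4\le Ct^2$ when $\log(k/j)\to t\le1$. Since
$|v_k-v_j|=|\rho(O_kO_j^*)v-v|$, we conclude that
$\int|\rho(o)v-v|^4\,d\mu_t\le Ct^2$. By Kolmogorov's criterion, $\rho(B_t)v$
has a continuous version, and hence so does $B$.

\emph{Moments.} Fix $0<t_1<\cdots<t_p$ and $v^1,\ldots,v^p\in V_{\ell-1}$, and
put $n_i=\lfloor ne^{-t_i}\rfloor$. Then
\[
 \bigotimes_{i=1}^p\rho(O_nO_{n_i}^*)v^i
 =\rho^{\ot p}(O_nO_{n_1}^*)\Bigl[v^1\ot
 \rho^{\ot(p-1)}(O_{n_1}O_{n_2}^*)\bigl[v^2\ot\cdots\bigr]\Bigr].
\]
Condition successively on $\F_{n_1},\ldots,\F_{n_p}$. By \eqref{eq:product},
each rotation may be replaced by the deterministic product $M^*$ of its
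representation, with vanishing $L^1$ error. Tensor products of vectors fixed
by $\G_{\ell-1}$ are again fixed. The second part of Lemma~\ref{lem:product}
can therefore be applied from the innermost bracket outward. By the Markov
property, the limit is $\E\bigotimes_i\rho(B_{t_i})v^i$.

This deterministic limit is attained in $L^1$ by conditional expectations given
$\F_{n_p}$, and $n_p\to\infty$. It is thus unchanged by conditioning on any
event of positive probability in $\sigma(\bigcup_k\F_k)$, in particular on
$\Ev_{k_0}$. Now
\[
 T_nv=\int_0^\infty e^{-t}\rho(O_nO_{\lfloor ne^{-t}\rfloor}^*)v\,dt .
\]
Dominated convergence gives convergence of all joint moments for vectors in
$V_{\ell-1}$. The variables are bounded, so they converge jointly in law. On
$V_{\ell-1}^\perp=Z_{\ell-1}$, Lemma~\ref{lem:as} gives $T_nv\to0$. Apply
\eqref{eq:reduce} and let $k_0\to\infty$ to obtain (ii).

\emph{Consistency.} Sufficiency in (iii) is the first part of
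Lemma~\ref{lem:as}. Necessity at noncritical exponents follows from (i). At
$\alpha=1/\ell$, the limit \eqref{eq:critical} has mean
$(I-\Theta)^{-1}\Pj_{\ell-1}Y$. This equals $Y$ only if $Y\in V_{\ell-1}$ and
$\Theta Y=0$, that is, only if $Y\in V_\ell$.
\end{proof}

\subsection{Identification by curvature}
For Levi-Civita transport, $f(\cdot,\eta)$ represents a section of the bundle
associated with $\rho$, and $\nabla f=\partial_uf+d\rho(\omega)f$. Let $F_u$
denote the curvature form in our coordinates and frame. Because the frame is
radial,
\begin{equation}\label{eq:radial}
 \omega_u(w)=\int_0^1tF_{tu}(u,w)\,dt .
\end{equation}
If $\gamma$ is the geodesic from $u$ to $u+w$, then
\[
 \Delta f=\int_0^1\rho(g(u,\gamma_t-u))^*(\nabla f)(\gamma_t,\eta)
 [\dot\gamma_t]\,dt,\qquad\dot\gamma_t=w+O(|w|^2).
\]
Suppose that $\ord\nabla f\ge p$. The display shows that $\Delta f$ equals
$-\eta(\nabla f)_p[D(x_\star,z)]$ plus terms of weight at least $p+3$. Since
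$D(x_\star,z)$ is centered and $Q\succ0$,
\begin{equation}\label{eq:orders}
 \ord\Lg f\ge\ord\nabla f+3,\qquad\ord\E|\Delta f|^2=2\ord\nabla f+4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:curvature}]
\emph{Lower bound.} Let $v\in V_\ell$ and take $f$ from \eqref{eq:test}.
Lemma~\ref{lem:poisson}(c) and \eqref{eq:orders} give
$\ord\nabla f\ge\ell-1$. The section $\phi=f(\cdot,0)$ thus has $\phi(0)=v$ and
$\nabla\phi=O(|u|^{\ell-1})$. By the Ricci identity,
$d\rho(F)\phi=O(|u|^{\ell-2})$. Differentiate covariantly $i\le\ell-3$ times at
$x_\star$. Every term containing a derivative of $\phi$ vanishes, which leaves
$d\rho(\nabla^iF)v=0$. Hence $\Hol_{\ell-3}$ fixes $V_\ell$ in every
representation, and $\Hol_{\ell-3}\subset\G_\ell$.

\emph{Upper bound.} Let $v$ have stabilizer $\Hol_{2\ell-4}$. Along a ray,
derivatives of the frame components of $F$ are its covariant derivatives.
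Therefore $d\rho(F_u)v=O(|u|^{2\ell-3})$, and \eqref{eq:radial} gives
$\ord\nabla v\ge2\ell-2$. By \eqref{eq:orders} and Lemma~\ref{lem:normal},
$\ord\Lambda v\ge2\ell+1$. Only even weights occur, so
$\Lambda v=O(\eta^{\ell+1})$. Thus $v\in V_\ell$ and
$\G_\ell\subset\Hol_{2\ell-4}$.

\emph{The leading rotation.} Suppose $\omega_u=\omega^\circ_u+O(|u|^{s+1})$,
where $\omega^\circ$ is homogeneous of degree $s\ge1$. Integrating the transport
equation gives $g=I-\omega_u(w)-\frac12(\partial_w\omega)_u(w)$, up to terms of
weight at least $s+4$. By \eqref{eq:w},
\[
 \E g=I+\eta\,\omega^\circ_u(Au)
 -\frac{\eta^2}2\sum_{a,b}Q_{ab}\,\partial_a\omega^\circ_u(e_b)
 +(\text{terms of weight at least }s+4).
\]
Terms quadratic in $g-I$ have weight at least $2s+4$. Use Gaussian integration
by parts, the identity $W=A\Sigma-Q/2$, and Lemma~\ref{lem:normal}. For odd $s$
they give
\begin{equation}\label{eq:leading}
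 \Lambda(\eta)=-\eta^{(s+3)/2}\,
 d\rho\bigl(\E\,\omega^\circ_\zeta(W\Sigma^{-1}\zeta)\bigr)+O(\eta^{(s+5)/2}).
\end{equation}
We may always take $s=1$ and $\omega^\circ_u=F(u,\cdot)/2$, and the expectation
is then $\Omega$. By \eqref{eq:Vl}, $V_2=\ker d\rho(\Omega)$ in every
representation, which identifies $\G_2$. At $\alpha=1/2$, we have
$\Theta=\eta_0^2d\rho(\Omega)$, so $B_t=e^{t\eta_0^2\Omega}$. Evaluating
\eqref{eq:critical} gives the stated equation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holonomy}]
The connected groups $\Hol_j$ increase, so they are eventually constant. For an
analytic metric, the operators $\nabla^iF$ at one point span the Lie algebra of
the restricted holonomy group. That group is closed and acts trivially on $E_0$.
It is a product whose $i$th factor acts irreducibly on $E_i$ and trivially on
the other summands \citep[Sections II.10, III.9 and IV.5]{KN63}. The first claim
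follows from \eqref{eq:bounds}.

A self-adjoint operator commuting with this product is block diagonal and is
scalar on each $E_i$, $i\ge1$. Haar averaging preserves $Y_{00}$ and each
$\tr Y_{ii}$, which gives the formula for $\Pj_LY$. For $\alpha<1/L$, including
critical values, Lemma~\ref{lem:as} applies to both
$V_L=V_{\lfloor1/\alpha\rfloor}$ and $Z_L$. Finally, a locally symmetric metric
is analytic and has $\Hol_j=\Hol_0$ for all $j\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The group $\Hol_i$ is trivial for $i<j$ and equals $\SO(2)$ for $i\ge j$. The
bounds on $\ell_\star$ follow from \eqref{eq:bounds}. Use the representation
$V=E$, and let $J$ be rotation by a right angle. An invariant diffusion on the
circle has the form $\exp\{(bt+\sigma\beta_t)J\}$ for a Brownian motion $\beta$.
It then has $\Theta=bJ-\sigma^2I/2$.

(a) Here $j$ is even and $W=cJ$ with $c\ne0$. By \eqref{eq:radial},
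$\omega^\circ_u(w)=-K_j(u)\det(u,w)J/(j+2)$, which has degree $j+1$. Since
$\det(u,Jy)=\ip{u}{y}$, the expectation in \eqref{eq:leading} equals
\[
 -\frac{c}{j+2}\,\E\{K_j(\zeta)\ip{\zeta}{\Sigma^{-1}\zeta}\}\,J\ne0 .
\]
Thus $\ell_\star=j/2+2$, and $\Theta$ is a nonzero multiple of $J$.

(b) By uniqueness in Lemma~\ref{lem:normal}, $\Lambda$ commutes with $J$ and
with the reflection. Hence $\Lambda=\lambda(\eta)I$. Let $f=\Phi v$ with
$|v|=1$. Since $\ord\nabla v=j+1$, \eqref{eq:orders} and
Lemma~\ref{lem:normal} give $\ord(f-v)\ge j+2$. It follows that
$\ord\nabla f\ge j+1$ and $\ord\E|\Delta f|^2\ge2j+6$. Now \eqref{eq:energy}
reads
\[
 \Lg|f|^2=\E|\Delta f|^2+2\lambda|f|^2 ,
\]
so Lemma~\ref{lem:poisson}(b) forces $\lambda=O(\eta^{j+3})$. Thus $\G_{j+2}$
is trivial and $\ell_\star=j+3$. The operator $\Theta$ is scalar and has
trivial kernel, so $b=0$ and $\sigma\ne0$.

For examples, take the metric $dy_1^2+(1-y_1^{j+2})^2dy_2^2$ near the origin,
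which has $K_j=(j+2)(j+1)y_1^j$. Run RSGD with $R=\Exp$ on the loss
$\ip{u}{Hu}/2+\ip{z}{u}$, where $u$ is the normal coordinate and
$z\sim N(0,S)$. The choice $H=S=I$ gives (b). For even $j$, noncommuting
positive definite $H$ and $S$ give (a).

Given distinct integers $\ell_i\ge2$, take the product of independent examples
of type (a) with $j=2\ell_i-4$. Each $O_k$ lies in the product of the circles,
so $\G_\ell$ does too. The group $\G_\ell$ acts nontrivially on the $i$th plane
exactly when $\ell_i\le\ell$. Its dimension therefore increases at each
$\ell_i$ and is at most $\#\{i:\ell_i\le\ell\}$. Being connected, it is the
product of these circles.
\end{proof}

\subsection{Base paths and the point estimator}
\begin{proof}[Proof of Proposition~\ref{prop:base}]
Define $O_{k+1}=g(s_k,s_{k+1}-s_k)O_k$. By \eqref{eq:g}, the norm of the
conditional mean of $O_{k+1}-O_k$ and its conditional second moment are bounded
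by a multiple of the $k$th term of \eqref{eq:base}. Thus $O_k$ converges almost
surely on $\Ev$. The transported summands still satisfy
Assumption~\ref{ass:summand}. The derivation of \eqref{eq:reduce} therefore
applies, and $T_nY\to Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Let $\Lg$ act componentwise in the trivial representation. By
Lemma~\ref{lem:poisson}(a) and induction on weight, there is a series $f$ with
lowest part $A^{-1}u$ such that $\eta^{-1}\Lg f+h$ is free of $u$. By symmetry,
$\Lg$ preserves parity in $u$. Replacing $f$ by its odd part gives
$\eta^{-1}\Lg f=-h$. Truncate so that the error has order greater than
$2/\alpha$ and is thus summable in $L^1$ along the localized chain. Put
\[
 \xi_{k+1}=\eta_{k+1}^{-1}\bigl[f(u_{k+1},\eta_{k+1})
 -\E\{f(u_{k+1},\eta_{k+1})\mid\F_k\}\bigr].
\]
With sums over $k_0\le k<n$,
\[
 \sum h(u_k)=\sum\xi_{k+1}
 -\sum\frac{f(u_{k+1},\eta_{k+1})-f(u_k,\eta_{k+1})}{\eta_{k+1}}+O_p(1).
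\]
Since $f$ is odd, $|f/\eta|\le C|u|/\eta$ and
$|\partial_\eta(f/\eta)|\le C|u|/\eta^2$. Summation by parts bounds the last sum
in $L^1$ by
\[
 C\eta_n^{-1/2}+C\sum_{k\le n}k^{-1}\eta_k^{-1/2}=O(n^{\alpha/2})=o(\sqrt n).
\]
The martingale differences $\xi_{k+1}$ have bounded conditional fourth moments,
and their conditional covariances converge almost surely to $A^{-1}QA^{*-1}$.
The martingale central limit theorem \citep[Corollary 3.1]{HH80} gives stable
convergence with this deterministic covariance. We may therefore condition on
$\Ev_{k_0}$ and let $k_0\to\infty$.
\end{proof}

\end{document}
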